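# A short proof of strong convergence of a relaxed alternating CQ algorithm for the split equality problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Wang proved that an anchored relaxed alternating CQ algorithm converges strongly to the solution of the split equality problem nearest to the anchor. Their theorem concerns consistent problems in Hilbert spaces, constrained by level sets of convex functions whose subdifferentials are bounded on bounded sets. The stepsize is small and fixed, and the anchoring parameters tend to zero and have divergent sum. We give a short, self-contained proof under the same hypotheses. It rests on a single recursive inequality, in which the distance to the anchor is retained. It needs neither a preliminary proof of boundedness nor an auxiliary convergence lemma for real sequences.

**MSC:** 47J25; 47J20; 65J15

**Keywords:** Split equality problem; Relaxed alternating method; Halpern iteration; Strong convergence

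## 1 Introduction

The split feasibility problem of Censor and Elfving [5] asks for a point of one closed convex set whose image under a given linear operator lies in another. A standard way of solving it is Byrne's CQ algorithm [4]. Moudafi [11] studied a symmetric version, the split equality problem (SEP):

$$\text{find } x\in C,\ y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

Here $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators between real Hilbert spaces, and the sets $C\subseteq H_1$ and $Q\subseteq H_2$ are closed and convex. His alternating algorithm updates $x$ first and uses the new value to update $y$.

The constraints are often given by convex functions $c$ and $q$:

$$C=\{x\in H_1\mid c(x)\le0\},\qquad Q=\{y\in H_2\mid q(y)\le0\}. \tag{1.2}$$

Projecting onto such sets can be expensive. Following Fukushima [6] and Yang [16], one can project instead onto the half-spaces obtained by linearizing at the current iterate $(x_n,y_n)$:

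$$
\begin{aligned}
C_n&=\{x\in H_1\mid c(x_n)+\langle\xi_n,x-x_n\rangle\le0\},&\quad \xi_n&\in\partial c(x_n),\\
Q_n&=\{y\in H_2\mid q(y_n)+\langle\eta_n,y-y_n\rangle\le0\},&\quad \eta_n&\in\partial q(y_n).
\end{aligned}\tag{1.3}
$$

Moudafi [12] proved weak convergence of an alternating method relaxed in this way, and asked for a strongly convergent alternating algorithm. Yu and Wang [17, Theorem 5.2] supplied one by averaging each update with a fixed anchor, in the manner of Halpern [7].

Their proof follows the usual plan for Halpern-type methods. One recursive inequality shows that the iterates are bounded. A second one, containing an inner product, is then passed to Xu's lemma on real sequences [15]. The main work is to verify the upper limit condition of that lemma. Yu and Wang do this by showing that the upper limit is finite and examining a subsequence that realizes it. Other convergence proofs use Maingé's lemma [9] alongside Xu's; see, for example, [14, Theorem 3.4]. The lemmas of Saejung and Yotkaew [13] and of He and Yang [8] package this reasoning, and a recent lemma of a related kind is [1, Lemma 3.1].

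In this paper we prove the theorem of Yu and Wang without that plan. We keep the negative term in the identity for the squared norm of a convex combination. This term measures the distance to the anchor. It shows that, along the steps at which the error fails to contract, the iterates are asymptotically no farther from the anchor than the nearest solution is. Their weak cluster points are solutions, so they converge strongly to the nearest one. At all other steps the error contracts, and the theorem follows.

## 2 Preliminaries

Let $H$ be a real Hilbert space. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Only the following textbook facts are needed; see [3].

For $x,y\in H$ and $\alpha\in[0,1]$,

$$\|\alpha x+(1-\alpha)y\|^2=\alpha\|x\|^2+(1-\alpha)\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{2.1}$$

If $K\subseteq H$ is nonempty, closed and convex, then each $x\in H$ has a unique nearest point $P_Kx$ in $K$, and

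$$\langle x-P_Kx,\,x-z\rangle\ge\|x-P_Kx\|^2\qquad\text{for all } z\in K. \tag{2.2}$$

A bounded sequence whose weak cluster points all equal $z$ converges weakly to $z$.

Finally, let $f:H\to\mathbb R$ have a subgradient at every point, as the norm does. If $x_n\rightharpoonup x$, then $f(x)\le\liminf_n f(x_n)$, because $f(x_n)\ge f(x)+\langle\xi,x_n-x\rangle$ for $\xi\in\partial f(x)$. We refer to this as weak lower semicontinuity.

## 3 Strong convergence of the algorithm

We give $H_1\times H_2$ the Hilbert norm $\|(x,y)\|^2=\|x\|^2+\|y\|^2$ and adopt the standing assumptions of [17]:

- (A1) $C$ and $Q$ have the form (1.2), where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and subdifferentiable everywhere.
- (A2) $\partial c$ and $\partial q$ are bounded on bounded sets.
- (A3) The solution set $S=\{(x,y)\in C\times Q\mid Ax=By\}$ is nonempty.

The set $S$ is then closed and convex. The subgradient inequality gives $C\subseteq C_n$ and $Q\subseteq Q_n$.

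**Algorithm 3.1** ([17, Algorithm 5.1]) Put $L=\max(\|A\|^2,\|B\|^2)$. Choose $0<\tau<(1+L)^{-1}$, a sequence $\{\alpha_n\}$ in $[0,1]$, and points $(u,v)$ and $(x_0,y_0)$ of $H_1\times H_2$. With $C_n$ and $Q_n$ as in (1.3), compute

$$
\begin{cases}
u_n=x_n-\tau\big[(x_n-P_{C_n}x_n)+A^*(Ax_n-By_n)\big],\\
x_{n+1}=\alpha_nu+(1-\alpha_n)u_n,\\
v_n=y_n-\tau\big[(y_n-P_{Q_n}y_n)+B^*(By_n-Ax_{n+1})\big],\\
y_{n+1}=\alpha_nv+(1-\alpha_n)v_n.
\end{cases}\tag{3.1}
$$

**Theorem 3.2** ([17, Theorem 5.2]) *Assume* (A1)–(A3). *If $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$, then the iterates $(x_n,y_n)$ of Algorithm 3.1 converge strongly to $P_S(u,v)$.*

*Proof* Write $z_n=(x_n,y_n)$, $t_n=(u_n,v_n)$ and $w=(u,v)$. Let $z^*=(x^*,y^*)=P_Sw$, $d=\|w-z^*\|$ and $h=Ax^*=By^*$. We measure the error by

$$\Gamma_n=\|z_n-z^*\|^2-\tau\|Ax_n-h\|^2 .$$

Since $\tau L<1$ and

$$(1-\tau L)\|z_n-z^*\|^2\le\Gamma_n\le\|z_n-z^*\|^2, \tag{3.2}$$

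our task is to prove that $\Gamma_n\to0$.

*Step 1. We derive a recursive inequality for $\Gamma_n$.* Denote the residuals in (3.1) by

$$a_n=x_n-P_{C_n}x_n,\quad b_n=y_n-P_{Q_n}y_n,\quad e_n=Ax_n-By_n,\quad f_n=By_n-Ax_{n+1},$$

and put $r_n=\|a_n\|^2+\|b_n\|^2+\|e_n\|^2+\|f_n\|^2$. Then $t_n=z_n-\tau g_n$, where $g_n=(a_n+A^*e_n,\ b_n+B^*f_n)$. By the Cauchy–Schwarz inequality,

$$\|g_n\|^2\le\big(\|a_n\|+\sqrt L\,\|e_n\|\big)^2+\big(\|b_n\|+\sqrt L\,\|f_n\|\big)^2\le(1+L)r_n. \tag{3.3}$$

As $x^*\in C_n$ and $y^*\in Q_n$, (2.2) gives the first line below. The other two are expansions of a square.

$$
\begin{aligned}
2\langle a_n,x_n-x^*\rangle+2\langle b_n,y_n-y^*\rangle&\ge\|a_n\|^2+\|b_n\|^2,\\
2\langle e_n,Ax_n-h\rangle&=\|e_n\|^2+\|Ax_n-h\|^2-\|By_n-h\|^2,\\
2\langle f_n,By_n-h\rangle&=\|f_n\|^2+\|By_n-h\|^2-\|Ax_{n+1}-h\|^2 .
\end{aligned}
$$

Their sum reads $2\langle g_n,z_n-z^*\rangle\ge r_n+\|Ax_n-h\|^2-\|Ax_{n+1}-h\|^2$. Together with (3.3), this yields

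$$\|t_n-z^*\|^2=\|z_n-z^*-\tau g_n\|^2\le\Gamma_n+\tau\|Ax_{n+1}-h\|^2-\kappa r_n, \tag{3.4}$$

where $\kappa=\tau-(1+L)\tau^2>0$. Now apply (2.1) to $z_{n+1}-z^*=\alpha_n(w-z^*)+(1-\alpha_n)(t_n-z^*)$ and insert (3.4). Dropping the remaining term $-\alpha_n\tau\|Ax_{n+1}-h\|^2$, we get

$$\Gamma_{n+1}\le(1-\alpha_n)\Gamma_n+\alpha_nd^2-(1-\alpha_n)\big(\alpha_n\|t_n-w\|^2+\kappa r_n\big). \tag{3.5}$$

*Step 2. Let $J=\{n\mid\Gamma_{n+1}>(1-\alpha_n)\Gamma_n\}$. We show that if $J$ is infinite, then $\Gamma_{n+1}\to0$ along $J$.* All limits in this step are taken along $J$. For $n\in J$, (3.5) gives

$$(1-\alpha_n)\big(\alpha_n\|t_n-w\|^2+\kappa r_n\big)<\alpha_nd^2 .$$

In particular $\alpha_n>0$. Since $\alpha_n\to0$, it follows that $r_n\to0$ and $\limsup\|t_n-w\|\le d$. By (3.3), $z_n-t_n=\tau g_n\to0$, so

$$\limsup\|z_n-w\|\le d. \tag{3.6}$$

Thus $\{z_n\}_{n\in J}$ is bounded, and by (A2) so are $\{\xi_n\}_{n\in J}$ and $\{\eta_n\}_{n\in J}$. From $x_n-a_n\in C_n$, $y_n-b_n\in Q_n$ and $r_n\to0$ we obtain

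$$c(x_n)\le\langle\xi_n,a_n\rangle\to0,\qquad q(y_n)\le\langle\eta_n,b_n\rangle\to0,\qquad Ax_n-By_n\to0 .$$

By weak lower semicontinuity and the weak continuity of $A$ and $B$, every weak cluster point of $\{z_n\}_{n\in J}$ lies in $S$. By (3.6), it also lies within distance $d$ of $w$. The only such point is $z^*$, so $z_n\rightharpoonup z^*$. Then (3.6) and the identity

$$\|z_n-z^*\|^2=\|z_n-w\|^2-d^2+2\langle z_n-z^*,w-z^*\rangle$$

give $z_n\to z^*$. Hence $t_n\to z^*$ and $z_{n+1}=\alpha_nw+(1-\alpha_n)t_n\to z^*$. By (3.2), $\Gamma_{n+1}\to0$.

*Step 3. We conclude that $\Gamma_n\to0$.* Fix $\varepsilon>0$. By Step 2, or trivially if $J$ is finite, there is $N$ such that $\Gamma_{n+1}\le\varepsilon$ for all $n\in J$ with $n\ge N$. By the definition of $J$, we then have $\Gamma_{n+1}\le\max\{\varepsilon,(1-\alpha_n)\Gamma_n\}$ for every $n\ge N$. Iterating gives

$$\Gamma_{n+1}\le\max\Big\{\varepsilon,\ \Gamma_N\prod_{i=N}^n(1-\alpha_i)\Big\}\qquad(n\ge N).$$

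The product tends to zero because $\sum_i\alpha_i=\infty$. As $\varepsilon$ was arbitrary, $\Gamma_n\to0$, and (3.2) gives $z_n\to z^*$. $\square$

**Remark 3.3** Several ingredients of the proof come from earlier work.

- The quantity $\Gamma_n$ is due to Moudafi [11, 12]. Estimate (3.4) is a condensed form of [17, (5.2)].
- The verification that weak cluster points are solutions is the usual one for half-space relaxations [6, 12, 16].
- Singling out the indices at which an error fails to decrease is Maingé's idea [9]. We compare $\Gamma_{n+1}$ with $(1-\alpha_n)\Gamma_n$ rather than with $\Gamma_n$, so that the case of finitely many such indices needs no separate argument.
- The passage from a bound such as (3.6) to strong convergence is familiar from Haugazeau-type and hybrid projection methods [2, 10]. In those methods an extra projection enforces the bound.

The observation that shortens the proof is that, by (3.5), the anchored iteration satisfies this bound automatically along $J$.

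**Remark 3.4** The shortest alternative proof known to us combines (3.4) with the lemma of [13] or [8]. It still requires an induction for boundedness, a second recursion containing $\langle w-z^*,z_{n+1}-z^*\rangle$, and a cluster point argument like the one in Step 2. It also relies on the cited lemma, whose proof contains the analysis of the nonmonotone case. In the proof above, the induction and the second recursion are absent, and the lemma is replaced by the product bound of Step 3.
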